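# A Variant of SAGA That Reads Its Step-Size From Its Own Gradient Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of SAGA overwrites a stored gradient and thereby measures the curvature of one component. Xie et al. (2022) pool these measurements into a Barzilai-Borwein step-size. However, the existing guarantees for this rule assume or enforce an upper bound on the step that depends on the smoothness constant $L$. We show that, for convex components and the Euclidean norm, three changes make such a bound unnecessary. The numerator pools linearization errors, which requires the value of the sampled component. The step grows by at most a factor $1+\mathcal O(1/n)$ per iteration. SAGA is run in its two-sequence form.

The resulting method supports a proximal term and uses no problem constant, line search, restart or bounded domain. For $L$-smooth components, after logarithmically many warm-up passes, it converges in expectation at rate $\mathcal O(1/K)$. Under $\mu$-quadratic growth its complexity is $\mathcal O((n+L/\mu)\log\frac1\epsilon)$. It also converges almost surely when the gradients are only locally Lipschitz, a setting in which SAGA can fail for every constant step-size. Our absolute constants are explicit but conservative.

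## 1 Introduction

We consider the composite finite-sum problem

$$\min_{x\in\mathbf E}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

on a finite-dimensional Euclidean space $\mathbf E$, with $n\ge2$. Each $f_i:\mathbf E\to\mathbb R$ is convex and differentiable, and $h$ is proper, closed and convex. We assume that the solution set $X^*$ is nonempty and write $F^*$ for the optimal value.

**Variance reduction.** Suppose that the components are $L$-smooth and $F$ is $\mu$-strongly convex. Methods such as SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) then reach accuracy $\epsilon$ with $\mathcal O((n+L/\mu)\log\frac1\epsilon)$ component gradients. Their step-sizes are of order $1/L$. This constant may be unknown, may greatly exceed the curvature near the solution, or may not exist.

**Adaptive deterministic methods.** The Barzilai-Borwein (BB) step-size (Barzilai and Borwein, 1988) estimates curvature from two consecutive gradients, but it can fail on strongly convex functions (Burdakov et al., 2019). Malitsky and Mishchenko (2020) showed that a local estimate becomes safe when the growth of the step is limited. Zhou et al. (2024) and Ou and Themelis (2024) applied this principle to BB steps, and Li and Lan (2023) obtained an accelerated method.

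**Adaptive VR methods.** The stochastic theory is less complete. The guarantees for SVRG and SARAH with BB steps need parameters that depend on the condition number (Tan et al., 2016; Li et al., 2020). AdaGrad-type methods avoid $L$, and some are accelerated, but they are analyzed on bounded domains and their steps only shrink between resets (Dubois-Taine et al., 2021; Liu et al., 2022; Batardière and Kwon, 2023). AI-SARAH solves an auxiliary problem at each iteration (Shi et al., 2021). Aujol et al. (2025) extend the method of Malitsky and Mishchenko to SGD, without variance reduction.

Closest to our work is SAGA-BB (Xie et al., 2022), which computes its step-size from the changes in the gradient table. Its analysis assumes $\eta_k\le1/(9L)$, whereas smoothness bounds the proposed step only from *below*. Jin et al. (2026) enforce an upper bound by clipping, at a threshold computed from the smoothness constants. In both papers, stability comes from a bound supplied from outside the table.

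There are two obstacles to removing that bound. The usual SAGA proof applies smoothness between an iterate and a solution, and the algorithm never observes this pair. Moreover, a step that is too long for one component goes unnoticed until that component is sampled, about $n$ iterations later. We therefore ask: *does the curvature recorded in the table suffice to keep SAGA stable, even if the step-size is allowed to keep growing?*

### 1.1 Contribution

We show that it does for a variant of SAGA-BB, which we call SAGA-LE, for "linearization errors".

- We prove a Lyapunov inequality for SAGA-LE that uses **no smoothness assumption**. The damping of the step-size is an absolute constant, independent of $n$ and of the problem.
- For $L$-smooth components we obtain an $\mathcal O(1/K)$ rate and, under quadratic growth, the complexity $\mathcal O((n+L/\mu)\log\frac1\epsilon)$. Both follow a warm-up of $\mathcal O(n[\log\frac1{\eta_0L}]_+)$ iterations, where $\eta_0$ is the initial step and $[t]_+=\max\{t,0\}$. The algorithm knows neither $L$ nor $\mu$.
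- For locally Lipschitz gradients we prove almost sure convergence. If $h=0$ and $f$ grows quadratically around its minimizer, the asymptotic linear rate depends only on $n$ and the local constants.
- We give a locally smooth problem on which SAGA diverges with positive probability under every constant or clipped step-size. We also show that our limit on step growth has the right order.

To our knowledge, this is the first variance-reduced method with these guarantees that samples one component per iteration and whose step can rise and fall indefinitely. Unlike the two papers above, we treat only the Euclidean norm.

## 2 Algorithm

We first recall the two step-sizes that we build on, and then describe SAGA-LE.

### 2.1 Existing Adaptive Step-sizes

SAGA stores the gradient of each $f_i$ at the point $\phi_i^k$ where it was last evaluated. Sampling $i$ at $x_k$ produces the secant pair

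$$s_k=x_k-\phi_i^k,\qquad y_k=\nabla f_i(x_k)-\nabla f_i(\phi_i^k).$$

**Stable BB2 step-size.** Xie et al. (2022) combine the recent pairs by their mediant,

$$\frac{\sum_j\langle s_j,y_j\rangle}{\alpha\sum_j\|y_j\|^2}.$$

Here $\alpha$ is a damping constant, and the sums cover about $n$ iterations.

**Growth-limited step-size.** Malitsky and Mishchenko (2020) take the minimum of an inverse curvature estimate and a multiple of the previous step. Xie et al. also test a pooled rule of this kind, their stable YK step-size.

### 2.2 A Step-size From Linearization Errors

**The numerator.** We regard each table entry as a tangent plane,

$$\ell_i^k(u)=f_i(\phi_i^k)+\langle\nabla f_i(\phi_i^k),u-\phi_i^k\rangle,$$

as in MISO (Mairal, 2015). We replace $\langle s_k,y_k\rangle$ by the error of the stored plane at the new point,

$$D_k=f_i(x_k)-\ell_i^k(x_k).$$

For quadratic components $D_k=\frac12\langle s_k,y_k\rangle$, so this only changes the damping. Li and Lan (2023) use a related ratio in the deterministic setting.

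**The growth limit.** The step may fall at once, but it may rise only by a constant factor per pass over the data.

**The anchor.** We use the two-sequence form of SAGA from Section 3 of Defazio et al. (2014). The iterate $x_k$ is computed from a slowly moving anchor $z_k$.

---

**Algorithm 1: SAGA-LE**

**Input:** a point $z_0$ with $\partial h(z_0)\ne\emptyset$, any $\eta_0>0$, and any memory $m\in[1,n]$.

**Initialize:** $\alpha=160$, $\gamma=1+\frac1{160n}$, $\beta=1-\frac1m$, $A_0=B_0=0$, $\phi_i^0=z_0$ for all $i$, and $v_0=\sum_i\nabla f_i(z_0)$.

**For** $k=0,1,2,\dots$

1. Set $x_k=\operatorname{prox}_{n\eta_kh}(z_k-\eta_kv_k)$.
2. Draw $i$ uniformly at random and compute $y_k$ and $D_k$.
3. Set $\phi_i^{k+1}=x_k$, keep the other entries, and set $v_{k+1}=v_k+y_k$.
4. Set $A_{k+1}=\beta A_k+D_k$ and $B_{k+1}=\beta B_k+\|y_k\|^2$.
5. Set $\eta_{k+1}=\min\left\{\gamma\eta_k,\ \dfrac{A_{k+1}}{\alpha B_{k+1}}\right\}$, where the ratio is $+\infty$ if $B_{k+1}=0$.
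6. Set $z_{k+1}=z_k+\frac1n(x_k-z_k)$.

---

All steps are positive. Indeed, if $D_k=0$, then $x_k$ minimizes $f_i-\ell_i^k$, and so $y_k=0$.

When $h=0$, eliminating the anchor gives

$$x_{k+1}=x_k-\eta_k\Big(y_k+\frac{v_k}n\Big)+(\eta_k-\eta_{k+1})v_{k+1}.$$

This is the SAGA recursion plus a correction that vanishes when the step is unchanged. When the step falls, the correction pulls the iterate back toward the anchor. For $h\ne0$, the proximal parameter is $n\eta_k$, rather than $\eta_k$ as in proximal SAGA. Appendix A shows that the table takes $\mathcal O(n)$ memory for linear predictors.

## 3 Theory

We introduce a Lyapunov function, state its one-step decrease, and derive the rates from it. All proofs are in the appendices.

### 3.1 Preliminary

**Lower model.** Fix an iteration and omit the index $k$. The table defines the model $\mathcal M=\sum_i\ell_i+nh\le nF$, and $x$ attains

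$$\Omega=\min_u\Big\{\eta\mathcal M(u)+\frac12\|u-z\|^2\Big\}.$$

With $d=z-x$, optimality gives

$$\eta\mathcal M(u)\ge\eta\mathcal M(x)+\langle d,u-x\rangle\quad\text{for all }u.\tag{2}$$

**Moreau envelope.** For a convex function $E\ge0$, define

$$\operatorname{env}[E](z)=\min_u\Big\{E(u)+\frac1{12}\|u-z\|^2\Big\}.$$

The envelope is convex in $z$, is monotone in $E$, and satisfies $\operatorname{env}[\gamma E]\le\gamma\operatorname{env}[E]$.

**Lyapunov function.** Let

$$\begin{aligned}
\Sigma&=\sum_i\operatorname{env}[\eta(f_i-\ell_i)](z),&\Gamma&=\eta\mathcal M(z)-\Omega,\\
Z&=n\eta F^*-\Omega,&\Phi&=\eta A-\frac\alpha2\eta^2B.
\end{aligned}$$

With $\omega=\frac32-\frac1n\in[1,\frac32]$ and $x^*\in X^*$, define

$$P=28\Sigma+28\omega\Gamma+2[Z]_++7\Phi,\qquad W=\frac12\|z-x^*\|^2+P.$$

Line 5 maintains $\alpha\eta B\le A$, so $\Phi\ge0$. Taking $u=z$ in (2) gives $\Gamma\ge\frac12\|d\|^2$. Hence

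$$P\ge14\|d\|^2.\tag{3}$$

The term $\Sigma$ measures how stale the table is. The envelope prevents a steep component that has not yet been sampled from making $\Sigma$ arbitrarily large. The term $[Z]_+$ measures how far the model undershoots the optimal value.

**Worst next step.** Let $\eta_{k+1}^{(i)}$ be the step that would result from drawing $i$ at iteration $k$, and put

$$\underline\eta_k=\gamma^{-1}\min_i\eta_{k+1}^{(i)}.$$

This quantity is determined before the draw and is used only in the analysis.

### 3.2 Convergence Analysis

The following lemma takes the place of the usual variance bound. We write $\mathbb E_k$ for the average over the index drawn at iteration $k$.

**Lemma 1 (Stability).** *Under the assumptions of Problem (1), for every $k$ and every $x^*\in X^*$,*

$$\mathbb E_k[W_{k+1}]\le W_k-\underline\eta_k\big(F(x_k)-F^*\big)-\frac{P_k}{100n}.$$

Smoothness is needed only to bound $\underline\eta_k$ from below. To state the rates, let $R=\operatorname{dist}(z_0,X^*)$, $G=\operatorname{dist}(0,\partial F(z_0))$, and

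$$C_0=\frac12R^2+22(n\eta_0G)^2,\qquad k_0=\Big\lceil161n\Big[\log\frac1{\eta_0L}\Big]_+\Big\rceil.$$

**Theorem 1 (General Convex).** *Suppose that every $f_i$ is $L$-smooth. For $K\ge\max\{k_0,1\}$, the average $\bar x_K=\frac1K\sum_{k=K}^{2K-1}x_k$ satisfies*

$$\mathbb E[F(\bar x_K)]-F^*\le\frac{321LC_0}K.$$

A small initial step costs only a logarithm. For any $\eta_0$ with $n\eta_0G\le R$, the complexity is

$$\mathcal O\Big(n+n\Big[\log\frac1{\eta_0L}\Big]_++\frac{LR^2}\epsilon\Big).$$

The bounds of Defazio et al. (2014), Xie et al. (2022) and Jin et al. (2026) contain a term $n(F(z_0)-F^*)/\epsilon$, which is absent here. Allen-Zhu and Yuan (2016) removed that term for SVRG, using knowledge of $L$.

### 3.3 Strongly Convex Case

The same algorithm converges linearly without restarts. It suffices to assume quadratic growth, which is implied by strong convexity.

**Theorem 2 (Quadratic Growth).** *Suppose that every $f_i$ is $L$-smooth and that $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$, with $\mu>0$. Then, for $k\ge k_0$,*

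$$\mathbb E\big[\operatorname{dist}(x_k,X^*)^2\big]\le4C_0\Big(1-\min\Big\{\frac\mu{642L},\frac1{108n}\Big\}\Big)^{k-k_0}.$$

### 3.4 Locally Smooth Case

Xie et al. (2022) observed experimentally that table-based steps increase as the local curvature decreases. Part (b) below gives a guarantee of this kind.

**Theorem 3 (Local Smoothness).** *Suppose that every $\nabla f_i$ is locally Lipschitz.*

*(a) Almost surely, $\sum_k(F(x_k)-F^*)<\infty$ and $x_k$ converges to a point of $X^*$.*

*(b) Suppose also that $h=0$ and that, on some ball around a minimizer $x^*$, every $\nabla f_i$ is $L_*$-Lipschitz and $f(x)-F^*\ge\frac{\mu_*}2\|x-x^*\|^2$ with $\mu_*>0$. Then, almost surely,*

$$\|x_k-x^*\|^2=\mathcal O\big((1-\rho_*)^k\big),\qquad\rho_*=\min\Big\{\frac{\mu_*}{650L_*},\frac1{108n}\Big\}.$$

*The implied constant is random.*

The ball may be arbitrarily small. Curvature elsewhere affects only the implied constant.

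## 4 Examples

We give two one-dimensional examples, both with $h=0$.

**Tuning or clipping cannot give Theorem 3(a).** Let $n=2$, $f_1=0$ and $f_2(x)=x^4/4$. Run ordinary SAGA from $x_0\ne0$, with the table initialized at $x_0$. Allow any steps satisfying $\eta_k\ge\eta_{\min}>0$. If $\phi$ is the stored point of $f_2$, the two possible updates are

$$x\leftarrow x-\tfrac12\eta_k\phi^3,\qquad\qquad(x,\phi)\leftarrow\big(x-\eta_k(x^3-\tfrac12\phi^3),\ x\big).$$

With positive probability, index 1 is drawn repeatedly until

$$x\phi<0,\qquad|x|\ge2|\phi|,\qquad\eta_{\min}x^2\ge3.$$

Both updates preserve these three conditions. The first increases $|x|$ by at least $\frac12\eta_{\min}|x_0|^3$, and the second at least doubles it. Thus $|x_k|\to\infty$ with positive probability. On the same problem, SAGA-LE converges almost surely.

**The growth limit has the right order.** Let $f_1(x)=x^2/2$, let all other components be zero, and start Algorithm 1 at $z_0=1$. Until index 1 is drawn, we have $v_k=1$, $B_k=0$ and $x_k\le1-\gamma^k\eta_0$. Hence

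$$\mathbb E[x_k^2]\ge(1-1/n)^k\,[\gamma^k\eta_0-1]_+^2.$$

This tends to infinity if $\gamma\ge1+1/n$, so Theorem 2 fails for such $\gamma$.

## 5 Conclusion

For convex finite sums in the Euclidean norm, the linearization errors of the SAGA table determine a safe step-size. The resulting method attains SAGA's rates without problem constants and converges under local smoothness.

The constants are not optimized, and we report no experiments. In particular, our damping is far larger than the value 2 used in practice by Xie et al. (2022). Our results do not cover non-Euclidean norms, the numerator $\langle s_k,y_k\rangle$ for non-quadratic components, or the recursion without the anchor correction.

## References

- Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. *ICML*, 2016.
- J.-F. Aujol, J. Bigot and C. Castera. Stochastic adaptive gradient descent without descent. arXiv:2509.14969, 2025.
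- J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 1988.
- B. Batardière and J. Kwon. Finite-sum optimization: Adaptivity to smoothness and loopless variance reduction. arXiv:2307.12615, 2023.
- O. Burdakov, Y.-H. Dai and N. Huang. Stabilized Barzilai-Borwein method. arXiv:1907.06409, 2019.
- P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 2015.
- A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.
- B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt and S. Lacoste-Julien. SVRG meets AdaGrad: Painless variance reduction. arXiv:2102.09645, 2021.
- C. Jin, S. Xu, B. Xie, K. Zhou, F. Jia, J. Cheng and T. Zeng. Adaptive Bregman proximal stochastic gradient with a stabilized Barzilai–Borwein step size. arXiv:2608.12009, 2026.
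- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
- K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.*, 1983.
- B. Li, L. Wang and G. B. Giannakis. Almost tune-free variance reduction. *ICML*, 2020.
- T. Li and G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082, 2023.
- Z. Liu, T. D. Nguyen, A. Ene and H. L. Nguyen. Adaptive accelerated (extra-)gradient methods with variance reduction. *ICML*, 2022.
- J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.
- Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.
- H. Ou and A. Themelis. Safeguarding adaptive methods: Global convergence of Barzilai-Borwein and other stepsize choices. arXiv:2404.09617, 2024.
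- Z. Shi, N. Loizou, P. Richtárik and M. Takáč. AI-SARAH: Adaptive and implicit stochastic recursive gradient methods. arXiv:2102.09700, 2021.
- C. Tan, S. Ma, Y.-H. Dai and Y. Qian. Barzilai-Borwein step size for stochastic gradient descent. *NIPS*, 2016.
- B. Xie, C. Jin, K. Zhou, W. Meng and J. Cheng. An adaptive incremental gradient method with support for non-Euclidean norms. arXiv:2205.02273, 2022.
- D. Zhou, S. Ma and J. Yang. AdaBB: Adaptive Barzilai-Borwein method for convex optimization. arXiv:2401.08024, 2024.

## A Implementation of SAGA-LE

In general, it suffices to store the slope and intercept of each $\ell_i$. This is one more scalar per component than SAGA stores.

For linear predictors $f_i(x)=g_i(\langle c_i,x\rangle)$, store only $t_i=\langle c_i,\phi_i\rangle$. With $t=\langle c_i,x_k\rangle$,

$$y_k=(g_i'(t)-g_i'(t_i))c_i,\qquad D_k=g_i(t)-g_i(t_i)-g_i'(t_i)(t-t_i).$$

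A regularizer can be placed in $h$.

## B Proof of Lemma 1

Fix the state at iteration $k$. A prime denotes the value at iteration $k+1$, and $\mathbb E$ is the average over the drawn index $i$. Put

$$\nu=1-\frac1n,\qquad\Delta=\Gamma-\frac12\|d\|^2\ge0,\qquad T=\eta\big(nF^*-\mathcal M(x)\big).$$

Then $\omega=\nu+\frac12$, $z'=x+\nu d$ and $Z=T-\frac12\|d\|^2$. Writing $D_i=f_i(x)-\ell_i(x)$, we have

$$\eta\sum_iD_i=T+n\eta\big(F(x)-F^*\big).\tag{4}$$

The following quantities depend on $i$, although we usually omit the subscript:

$$\varrho=\frac{\eta'}{\gamma\eta}\in(0,1],\qquad\vartheta=1-\varrho,\qquad w=\sqrt\vartheta\,\|d\|,$$

$$a=\varrho\eta D_i,\qquad q=\varrho\eta y,\qquad p=\varrho d+q.$$

Thus $\vartheta$ is the fraction by which the sample cuts the step below its growth limit. Note that $\underline\eta=\eta\min_i\varrho_i$ and $\vartheta\|d\|\le w$.

### Step 1: Separating the growth factor

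Let $\psi_j=\operatorname{env}[\eta(f_j-\ell_j)]$ and $\tilde\psi_i=\operatorname{env}[\varrho\eta(f_i-\ell_i')]$. Define

$$\begin{aligned}
\hat\Sigma&=\sum_{j\ne i}\Big(\nu\psi_j(z)+\frac1n\psi_j(x)\Big)+\nu\tilde\psi_i(z),&
\hat\Gamma&=\nu\Delta+\frac12\|p\|^2,\\
\hat Z&=\varrho T-a-\nu\langle p,d\rangle+\frac12\|p\|^2,&
\hat\Phi&=\beta\Phi+a-\frac\alpha2\|q\|^2,
\end{aligned}$$

and $\hat P=28\hat\Sigma+28\omega\hat\Gamma+2[\hat Z]_++7\hat\Phi$. We claim that

$$P'\le\gamma^3\hat P.\tag{5}$$

*The envelopes.* They are convex, $z'=\nu z+\frac1nx$, and $\tilde\psi_i(x)=0$. Since $\eta'=\gamma\varrho\eta\le\gamma\eta$, it follows that $\Sigma'\le\gamma\hat\Sigma$.

*The model terms.* The new model is $\mathcal M'(u)=\mathcal M(u)+D_i+\langle y,u-x\rangle$. As in bundle aggregation (Kiwiel, 1983), we bound it from below using (2):

$$\eta'\mathcal M'(u)\ge\gamma\big(\varrho\eta\mathcal M(x)+a+\langle p,u-x\rangle\big).$$

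Let $S=\varrho\eta\mathcal M(x)+a+\nu\langle p,d\rangle$. Adding $\frac12\|u-z'\|^2$ and minimizing over $u$ gives

$$\Omega'\ge\gamma S-\frac{\gamma^2}2\|p\|^2.$$

By convexity, $\eta\mathcal M(z')\le\eta\mathcal M(x)+\nu(\Delta+\|d\|^2)$, so $\eta'\mathcal M'(z')\le\gamma(S+\varrho\nu\Delta)$. Consequently,

$$\Gamma'\le\gamma^2\hat\Gamma,\qquad[Z']_+\le\gamma[\hat Z]_++\gamma(\gamma-1)\hat\Gamma.$$

*The step-size term.* The function $\varphi(t)=tA-\frac\alpha2t^2B$ is nondecreasing on $[0,\eta]$ and satisfies $\varphi(\gamma t)\le\gamma\varphi(t)$. Hence

$$0\le\Phi'=\beta\varphi(\gamma\varrho\eta)+\gamma a-\frac\alpha2\gamma^2\|q\|^2\le\gamma\hat\Phi.$$

All four terms of $\hat P$ are therefore nonnegative. Since $28\omega\gamma^2+2\gamma(\gamma-1)\le28\omega\gamma^3$, we obtain (5).

### Step 2: The table errors and the proximal gap

Averaging the definition of $\hat\Sigma$, and using $\mathbb E\psi_i(z)=\Sigma/n$, gives

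$$\mathbb E\hat\Sigma=\Sigma-\mathbb E\psi_i(z)+\nu\,\mathbb E\big[\psi_i(x)+\tilde\psi_i(z)-\psi_i(z)\big].\tag{6}$$

Fix $i$. Let $u=z+r$ attain the minimum defining $\psi_i(z)$. Put $e=\eta(f_i-\ell_i)(u)$ and $\xi=u-x=r+d$. Then $\psi_i(z)=e+\frac1{12}\|r\|^2$. Because the new tangent plane lies below $f_i$,

$$0\le\varrho\eta(f_i-\ell_i')(u)=\varrho e-a-\langle q,\xi\rangle.\tag{7}$$

Use the test point $\varrho x+\vartheta u$ in $\psi_i(x)$ and the test point $\varrho u+\vartheta x$ in $\tilde\psi_i(z)$. Convexity, (7) and $\varrho\le1$ give

$$\psi_i(x)\le a+\vartheta e+\frac{\vartheta^2}{12}\|\xi\|^2,\qquad
\tilde\psi_i(z)\le\varrho e-a-\langle q,\xi\rangle+\frac1{12}\|r-\vartheta\xi\|^2.$$

Adding these bounds and using $\vartheta^2\le\vartheta$, we get

$$\psi_i(x)+\tilde\psi_i(z)-\psi_i(z)\le-\langle q,\xi\rangle+\frac\vartheta6\langle d,\xi\rangle.\tag{8}$$

Since $p=d+(q-\vartheta d)$, we also have

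$$\hat\Gamma-\Gamma=-\frac\Delta n+\langle q,d\rangle-w^2+\frac12\|q-\vartheta d\|^2.$$

Together with (6) and (8), this yields

$$\mathbb E[\hat\Sigma+\omega\hat\Gamma]\le\Sigma+\omega\Gamma-\frac{\omega\Delta}n+\mathbb EX,$$

where

$$X=-e-\frac{\|r\|^2}{12}-\nu\langle q,\xi\rangle+\frac{\nu\vartheta}6\langle d,\xi\rangle+\omega\Big(\langle q,d\rangle-w^2+\frac12\|q-\vartheta d\|^2\Big).$$

By (7), $e\ge a+\langle q,\xi\rangle$. Apply this to half of the term $-e$. The multiples of $\langle q,d\rangle$ then cancel, because $\omega=\nu+\frac12$. By Cauchy-Schwarz,

$$X\le-\frac e2-\frac a2-\frac{\|r\|^2}{12}+\omega\|q\|\|r\|+\frac\nu6w\|r\|+\Big(\frac\nu6-\frac\omega2\Big)w^2+\omega\|q\|w+\frac\omega2\|q\|^2.$$

Young's inequality gives

$$\omega\|q\|\|r\|\le\frac{\|r\|^2}{24}+6\omega^2\|q\|^2,\qquad
\frac\nu6w\|r\|\le\frac{\|r\|^2}{48}+\frac\nu3w^2,\qquad
\omega\|q\|w\le\frac{w^2}8+2\omega^2\|q\|^2.$$

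As $8\omega^2+\omega/2\le19$, it follows that $X\le-\frac14\psi_i(z)-\frac12a-\frac18w^2+19\|q\|^2$. Therefore

$$\mathbb E[\hat\Sigma+\omega\hat\Gamma]\le\Sigma+\omega\Gamma-\frac\Sigma{4n}-\frac{\omega\Delta}n+\mathbb E\Big[-\frac a2-\frac{w^2}8+19\|q\|^2\Big].\tag{9}$$

### Step 3: The dependence of the step on the sample

The gain $\mathbb Ea$ in (9) can be much smaller than $\eta\,\mathbb ED_i$, since a large error may also cut the step. The next inequality compensates for this. For every $t\in[0,[T]_+]$,

$$\frac tn\le\mathbb E[a+\vartheta t].\tag{10}$$

To prove it, note that $a_i+\vartheta_it$ is a convex combination of $\eta D_i$ and $t$. Hence

$$\sum_i(a_i+\vartheta_it)\ge\sum_i\min\{\eta D_i,t\}\ge\min\Big\{\eta\sum_iD_i,\ t\Big\}=t.$$

The last equality follows from (4) and $D_i\ge0$.

### Step 4: The undershoot of the model

Expanding $\hat Z$ gives

$$\hat Z=\varrho\Big(Z+\frac{\|d\|^2}n\Big)-a-\frac{\varrho\vartheta}2\|d\|^2+\Big(\frac1n-\vartheta\Big)\langle q,d\rangle+\frac12\|q\|^2.$$

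We have $Z+\|d\|^2/n=(1-\frac2n)Z+\frac2nT$, which is a convex combination because $n\ge2$. Also $0\le[T]_+-[Z]_+\le\frac12\|d\|^2$. Applying (10) with $t=[T]_+-[Z]_+$ gives

$$\Big[Z+\frac{\|d\|^2}n\Big]_+\le[Z]_++\frac2n\big([T]_+-[Z]_+\big)\le[Z]_++\mathbb E[2a+w^2].$$

For the inner product, use

$$\frac1n\|q\|\|d\|\le\frac{\|d\|^2}{16n}+2\|q\|^2,\qquad\vartheta\|q\|\|d\|\le\frac{w^2+\|q\|^2}2.$$

We conclude that

$$\mathbb E[\hat Z]_+\le[Z]_++\frac{\|d\|^2}{16n}+\mathbb E\Big[2a+\frac32w^2+3\|q\|^2-\vartheta[Z]_+\Big].\tag{11}$$

### Step 5: The distance to a solution

Let $V=\frac12\|z-x^*\|^2$. From (2) and $\mathcal M(x^*)\le nF^*$ we get $\langle d,x-x^*\rangle\ge-T$. Thus

$$V'=V-\frac1n\langle d,z-x^*\rangle+\frac{\|d\|^2}{2n^2}\le V+\frac Tn-\frac{3\|d\|^2}{4n}.$$

Since $\underline\eta\le\varrho_i\eta\le\eta$ for every $i$, (4) implies

$$\underline\eta\big(F(x)-F^*\big)\le\mathbb Ea+\frac{[-T]_+}n.$$

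Applying (10) with $t=[T]_+$ and with $t=[Z]_+$ gives

$$\frac{[T]_+}n\le\mathbb E\Big[a+\vartheta[Z]_++\frac{w^2}2\Big],\qquad\frac{[Z]_+}n\le\mathbb E\big[a+\vartheta[Z]_+\big].$$

Add these four inequalities and use $T+[-T]_+=[T]_+$. With

$$J=\mathbb E\Big[3a+\frac{w^2}2+2\vartheta[Z]_+\Big]\ge0,$$

the result is

$$V'+\underline\eta\big(F(x)-F^*\big)\le V-\frac{[Z]_+}n-\frac{3\|d\|^2}{4n}+J.\tag{12}$$

### Step 6: Summation

Add 28 times (9), twice (11), and 7 times the inequality

$$\mathbb E\hat\Phi\le\Phi-\frac\Phi n+\mathbb E\big[a-80\|q\|^2\big].$$

The coefficient of $\mathbb E\|q\|^2$ is $532+6-560<0$. The other expectations sum to $-J$. Hence

$$\mathbb E\hat P\le P-\frac{7\Sigma+28\omega\Delta+7\Phi}n+\frac{\|d\|^2}{8n}-J.\tag{13}$$

Adding (12) cancels $J$:

$$\begin{aligned}
V'+\mathbb E\hat P+\underline\eta\big(F(x)-F^*\big)
&\le W-\frac1n\Big(7\Sigma+28\omega\Delta+\frac58\|d\|^2+[Z]_++7\Phi\Big)\\
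&\le W-\frac P{34n}.
\end{aligned}$$

The last inequality holds term by term. In particular, the coefficient of $\|d\|^2$ in $P$ is $14\omega\le21\le34\cdot\frac58$.

It remains to restore the growth factor. By (13) and (3), $\mathbb E\hat P\le\frac{225}{224}P$. Moreover, $\gamma^3-1\le\frac{3.01}{160n}$. Thus (5) gives

$$\mathbb EP'\le\mathbb E\hat P+\frac{0.019}nP.$$

Since $\frac1{34}-0.019>\frac1{100}$, the lemma follows. ∎

## C Proof of Theorem 1

We first bound $W_0$, taking $x^*$ to be the solution nearest to $z_0$. The initial planes are exact at $z_0$, so $\Sigma_0=0$. Also $\Phi_0=0$ and $Z_0\le\Gamma_0$. For $g\in\partial F(z_0)$,

$$\mathcal M_0(u)\ge nF(z_0)+n\langle g,u-z_0\rangle.$$

Therefore $\Gamma_0\le\frac12(n\eta_0G)^2$, and $W_0\le\frac12R^2+44\Gamma_0\le C_0$.

Next we bound the step. The function $f_i-\ell_i$ is nonnegative and $L$-smooth, with value $D_i$ and gradient $y$ at $x$. Hence

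$$0\le(f_i-\ell_i)\Big(x-\frac yL\Big)\le D_i-\frac{\|y\|^2}{2L}.\tag{14}$$

Every possible ratio in line 5 is thus at least $1/(320L)$. Since $\gamma\le321/320$, induction gives

$$\underline\eta_k\ge\min\Big\{\gamma^k\eta_0,\frac1{321L}\Big\}.\tag{15}$$

As $\log\gamma\ge1/(161n)$, we have $\underline\eta_k\ge1/(321L)$ for $k\ge k_0$. Summing Lemma 1 now gives

$$\sum_{k\ge k_0}\mathbb E[F(x_k)-F^*]\le321LC_0.$$

Jensen's inequality completes the proof. ∎

## D Proof of Theorem 2

The quantity $P_k$ does not depend on the choice of $x^*$. Applying Lemma 1 with the solution nearest to $z_k$ shows that the lemma also holds for

$$\overline W_k=\frac12\operatorname{dist}(z_k,X^*)^2+P_k.$$

By quadratic growth and (3),

$$\overline W_k\le\operatorname{dist}(x_k,X^*)^2+\|d_k\|^2+P_k\le\frac2\mu\big(F(x_k)-F^*\big)+\frac{15}{14}P_k.$$

Consequently,

$$\mathbb E_k[\overline W_{k+1}]\le\Big(1-\min\Big\{\frac{\mu\underline\eta_k}2,\frac1{108n}\Big\}\Big)\overline W_k.\tag{16}$$

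Iterate this inequality, using $\overline W_0\le C_0$ and (15). Finally, by (3),

$$\operatorname{dist}(x_k,X^*)^2\le2\operatorname{dist}(z_k,X^*)^2+2\|d_k\|^2\le4\overline W_k.\qquad∎$$

## E Proof of Theorem 3

We use a local form of (14). Suppose that $x$ and $\phi_i$ lie in a ball of radius $b$, and that $\nabla f_i$ is $\tilde L$-Lipschitz on the concentric ball of radius $3b$. Then $\|y\|/\tilde L\le2b$, so the segment from $x$ to $x-y/\tilde L$ stays in the larger ball. Thus (14) holds with $\tilde L$ in place of $L$.

**Part (a).** By Lemma 1, $W_k$ is a nonnegative supermartingale, so it converges almost surely. Summing the lemma also shows that, almost surely,

$$\sum_kP_k<\infty,\qquad\sum_k\underline\eta_k\big(F(x_k)-F^*\big)<\infty.$$

Hence $d_k\to0$, the distance $\|x_k-x^*\|$ converges, and the iterates and table points are bounded. The local form of (14) gives (15) with a finite constant that depends on the path. Therefore $\sum_k(F(x_k)-F^*)<\infty$. By lower semicontinuity, every cluster point lies in $X^*$.

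We finish with the standard quasi-Fejér argument (Combettes and Pesquet, 2015). Almost surely, $\|x_k-x^*\|$ converges for every $x^*$ in a countable dense subset of $X^*$. By the triangle inequality, it then converges for every $x^*\in X^*$. Choosing $x^*$ to be a cluster point proves that $x_k$ converges.

**Part (b).** Convexity and the growth condition make $x^*$ the unique minimizer. Almost surely, $x_k\to x^*$ and every index is drawn infinitely often, so all table points converge to $x^*$. From some random time $k_1$ onward, every possible sample therefore satisfies $\|y\|^2\le2L_*D_i$.

When $\beta>0$, the sequence $\beta^{-k}A_k$ is nondecreasing. This leaves two cases.

*Case 1: $\beta=0$, or $\beta^{-k}A_k\to\infty$.* For $k\ge k_1$ and every possible sample,

$$B_{k+1}\le2L_*A_{k+1}+\beta^{k+1-k_1}B_{k_1}.$$

The last term vanishes if $\beta=0$. Otherwise it is $o(A_{k+1})$ uniformly in the sample, because $A_{k+1}\ge\beta A_k$. All possible ratios in line 5 are thus eventually at least $1/(323L_*)$. The step then grows geometrically until it reaches this level, and it stays at or above it. Hence $\underline\eta_k\ge1/(325L_*)$ for all large $k$.

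On every path, set $\rho_k=\rho_*$ if $x_k$ lies in the given ball and $\underline\eta_k\ge1/(325L_*)$, and set $\rho_k=0$ otherwise. This choice is made before the draw at iteration $k$. The derivation of (16) gives $\mathbb E_k[W_{k+1}]\le(1-\rho_k)W_k$. Thus

$$W_k\Big/\prod_{j<k}(1-\rho_j)$$

is a nonnegative supermartingale and is almost surely bounded. In Case 1 we eventually have $\rho_k=\rho_*$, so the claim follows from $\|x_k-x^*\|^2\le4W_k$.

*Case 2: $\beta>0$ and $\beta^{-k}A_k$ is bounded.* For $k\ge k_1$,

$$\|y_k\|^2\le2L_*A_{k+1}=\mathcal O(\beta^k).$$

Since $v_{k+1}-v_k=y_k$ and $v_k\to n\nabla f(x^*)=0$, we get $\|v_k\|=\mathcal O(\beta^{k/2})$. As $h=0$, we have $d_k=\eta_kv_k$, and $\eta_k\le\gamma^k\eta_0$. Moreover,

$$\gamma^2\beta\le1-\frac1{2n},\qquad x_k-x^*=-d_k+\frac1n\sum_{j\ge k}d_j.$$

Therefore $\|x_k-x^*\|^2=\mathcal O\big((1-\frac1{2n})^k\big)$, which implies the claimed rate. ∎
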